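\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newenvironment{proof}{\par\noindent\textsl{Proof: }}{\hfill$\Box$\par\medskip}

\newcommand{\DTL}{\mathrm{DTL}}
\newcommand{\DTLo}{\ensuremath{\DTL_\emptyset}}
\newcommand{\DTLu}{\ensuremath{\DTL_{\mathsf U}}}
\newcommand{\DTLus}{\ensuremath{\DTL_{\mathsf{US}}}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Id}{\mathit{Id}}
\newcommand{\Ids}{\mathit{Ids}}
\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\Ev}{\mathit{Ev}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\at}{\mathit{at}}
\newcommand{\fr}{\mathit{fr}}
\newcommand{\limp}{\mathbin{\Rightarrow}}
\newcommand{\leqv}{\mathbin{\Leftrightarrow}}
\newcommand{\comm}[2]{\text{\copyright}_{#1}[#2]}
\newcommand{\gf}[2]{@_{#1}[#2]}
\newcommand{\X}{\mathop{\mathsf{X}}}
\newcommand{\F}{\mathop{\mathsf{F}}}
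\newcommand{\G}{\mathop{\mathsf{G}}}
\newcommand{\Y}{\mathop{\mathsf{Y}}}
\newcommand{\until}{\mathbin{\mathsf{U}}}
\newcommand{\since}{\mathbin{\mathsf{S}}}
\newcommand{\mv}[1]{\langle #1\rangle}
\newcommand{\mf}{\mathsf{f}}
\newcommand{\ms}{\mathsf{s}}
\newcommand{\mc}{\mathsf{c}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\up}{{\uparrow}}
\newcommand{\run}{\rightsquigarrow}

\begin{document}

\title{\sc Finite axiomatizability of\\ distributed temporal logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed temporal logic DTL describes a fixed finite set of
sequential agents that synchronize by sharing events. We study whether it
has a finite Hilbert calculus, assuming that every agent runs forever. For
anchored DTL with \emph{next} and \emph{always}, and at least two agents,
the answer is no. No set of schematic rules without side conditions, with a
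bounded number of variables per rule, derives exactly the valid formulas.
With \emph{until} the answer is yes: for each number of agents, finitely many
axiom schemes and modus ponens are sound and complete. The positive result
also holds for DTL with until and past operators under validity at all global
states. The axioms are very large, but they can be computed from the number
of agents. The completeness proof uses the colour reduction of Cole and
Vishkin to compress an arbitrary distributed B\"uchi automaton into a
bounded number of formulas.
\end{abstract}

\section{Introduction}

In the distributed temporal logic DTL~\cite{ec00}, each agent has its own
linear time and its own temporal operators. An agent can refer to another
one only at an event that they share. The logic has been used to specify
distributed information systems and to prove properties of security protocol
models~\cite{bcrv11}.

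Several deductive tools have been developed for DTL. Basin, Caleiro, Ramos
and Vigan\`o gave a complete labelled tableaux system, which includes an
infinitary closure rule~\cite{bcrv09}. A tableaux decision procedure
followed~\cite{cgrv17}. Ramos then proposed distributed B\"uchi automata for
the anchored variant \DTLo, whose temporal operators are next and
always~\cite{ram19}. These methods handle the global state of the system
outside the logic, by means of labels, tableaux or automata. Axiom systems
have been given for related logics, by Lodaya, Ramanujam and Thiagarajan
over event structures~\cite{lrt92} and by Ramanujam with the help of global
induction rules~\cite{ram96}. We know of no finite axiomatization of DTL,
and of no earlier proof that one is impossible.

For a single agent the situation is classical. Linear temporal logic (LTL)
has a finite Hilbert calculus both with and without until~\cite{gpss80}. In
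the completeness proof, the reachable states of an automaton are described
by one formula, and that formula is substituted into the induction axiom.
This step has no evident counterpart in DTL. An invariant of a distributed
system is a relation between local states, while every temporal operator
belongs to a single agent.

We show that the answer depends on the until operator. Throughout, the set
of agents is fixed and every local life-cycle is infinite.
\begin{itemize}
\item For two or more agents, \DTLo\ has no sound and complete calculus of
schematic rules with a bounded number of variables per rule
(Theorem~\ref{thm:neg}). The rules are only required to preserve validity,
and there may be infinitely many of them. Rules with side conditions, such
as freshness of a variable, are not covered.
\item For every number of agents, anchored DTL with until is axiomatized by
finitely many schemes, with modus ponens as the only rule
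(Theorem~\ref{thm:pos}). So is DTL with until and past operators, under
validity at all global states (Theorem~\ref{thm:float}). Apart from
propositional logic, the axioms are the valid formulas up to a length that
depends only on the number of agents. We do not obtain a short list.
\end{itemize}

The proofs use several known ideas. The automaton is a variant of those
in~\cite{vw94,ram19}. Adsul, Gastin, Kulkarni and Weil~\cite{agkw24} address
events by short deterministic paths and test two addresses for equality with
separating formulas. We adapt this device to the future direction. They work
in a dynamic logic that has the full power of regular expressions, and they
separate distinct events. We only separate events that carry different
automaton states, but we need a number of formulas that does not depend on
the automaton. The colour reduction of Cole and Vishkin~\cite{cv86} provides
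them. Our decomposition of a life-cycle into blocks is modelled on the
decompositions behind Zielonka's theorem~\cite{zie87,ms97}. The negative
result is a pigeonhole argument in the tradition of Monk~\cite{monk64}; see
\cite{fd14} for a result of this kind in another temporal logic. To cover
arbitrary rules we use a substitution defined by cases, as in the theory of
modal unification~\cite{ghi00}.

Section~\ref{sec:dtl} fixes the logics and the notion of calculus.
Section~\ref{sec:neg} proves the negative result and Section~\ref{sec:pos}
the positive ones. Section~\ref{sec:conc} lists some questions that remain.

\section{The Distributed Temporal Logics}\label{sec:dtl}

We follow the presentation in~\cite{ram19}, and add the until operator.

\subsection{Syntax}

Let $\Id=\{1,\dots,n\}$ be the set of \emph{agents}. Each agent $i$ has a
countably infinite set $\Prop_i$ of \emph{propositions}, and these sets are
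pairwise disjoint. The \emph{local languages} $\LL_i$ and the \emph{global
language} $\LL$ of \DTLo\ are
\begin{align*}
\LL_i &::= \top\mid\Prop_i\mid\neg\LL_i\mid\LL_i\limp\LL_i\mid\X\LL_i\mid
\G\LL_i\mid\comm{j}{\LL_j},\\
\LL &::= \gf{i}{\LL_i}\mid\neg\LL\mid\LL\limp\LL,
\end{align*}
where $i,j\in\Id$. The logic \DTLu\ has $\LL_i\until\LL_i$ in place of
$\G\LL_i$, and there $\G\varphi$ abbreviates $\neg(\top\until\neg\varphi)$.
The other connectives and $\F\varphi=\neg\G\neg\varphi$ are abbreviations.
Subformulas include those that occur under $\text{\copyright}_j$. The
\emph{length} of a formula is its number of symbols, each proposition
counting as one.

\subsection{Semantics}

A \emph{distributed life-cycle} consists of total orders
$\langle\Ev_i,\leq_i\rangle$ of type $\omega$, one for each agent, whose
union generates a partial order $\leq$ on the set $\Ev=\bigcup_i\Ev_i$ of
\emph{events}. We write $\Ids(e)=\{i\mid e\in\Ev_i\}$, and extend this
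notation to sets of events by taking unions. An event is \emph{private} if it
belongs to only one agent. We also write $\up e=\{f\mid e\leq f\}$.

Suppose that $e\leq f$, with $e\in\Ev_i$ and $f\in\Ev_j$. Then there is a
chain
\begin{equation}\label{eq:chain}
e=g_0\leq_{i_0}g_1\leq_{i_1}\cdots\leq_{i_r}g_{r+1}=f
\end{equation}
in which $i_0=i$, $i_r=j$, and the agents $i_0,\dots,i_r$ are distinct.
Indeed, if an agent occurs twice in a chain, then its two steps and
everything between them can be replaced by one step of that agent. In
particular $r\leq n-1$, and every event has finitely many events below it.

A \emph{local state} of agent $i$ is a finite initial segment of $\Ev_i$.
The one with $k$ events is denoted by $\xi_i^k$. The state of $i$ \emph{at}
$e\in\Ev_i$ is the one whose last event is $e$. An \emph{interpretation
structure}, or simply a \emph{structure}, is a distributed life-cycle in
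which every local state of each agent $i$ is labelled by a subset of
$\Prop_i$. Propositions and connectives are evaluated as usual. At
$\xi_i^k$,
\begin{itemize}
\item $\X\varphi$ holds if $\varphi$ holds at $\xi_i^{k+1}$;
\item $\G\varphi$ holds if $\varphi$ holds at $\xi_i^l$ for all $l\geq k$;
\item $\varphi\until\psi$ holds if, for some $l\geq k$, $\psi$ holds at
$\xi_i^l$ and $\varphi$ holds at $\xi_i^k,\dots,\xi_i^{l-1}$;
\item $\comm{j}{\varphi}$ holds if $k>0$, the last event $e$ of $\xi_i^k$
belongs to $\Ev_j$, and $\varphi$ holds in the state of $j$ at $e$.
\end{itemize}
The semantics of global formulas is \emph{anchored}: a structure satisfies
$\gf{i}{\varphi}$ if $\varphi$ holds at $\xi_i^0$. A global formula is
\emph{valid} if every structure satisfies it.

\subsection{Calculi}

A \emph{scheme} is a global formula that may also contain variables for
global formulas. The propositions serve as variables for local formulas. A
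\emph{substitution} replaces each $p\in\Prop_i$ by a formula of $\LL_i$, and
each global variable by a global formula. Substitution preserves validity,
since the truth values of a formula of $\LL_i$ can be used as a labelling.

A \emph{rule} consists of finitely many schemes, its premises, and one more
scheme, its conclusion. An \emph{axiom scheme} is a rule without premises. A
\emph{calculus} is a set of rules. A \emph{derivation} is a finite sequence
of global formulas, each of which follows from earlier ones by a
substitution instance of a rule. A calculus is \emph{sound} if every instance
with valid premises has a valid conclusion, and \emph{complete} if it
derives every valid formula.

This notion of soundness is as weak as possible, since a calculus that
derives exactly the valid formulas is necessarily sound. It also covers
systems with a separate judgement ``$\varphi$ holds at all local states of
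agent $i$ in all structures'', because that judgement is the validity of
$\gf{i}{\G\varphi}$.

\section{Calculi without Until}\label{sec:neg}

In this section the logic is \DTLo\ and $n\geq2$. Fix $k\in\mathbb N$. We
give agent~1 a register $a_0,\dots,a_k\in\Prop_1$ and agent~2 a register
$b_0,\dots,b_k\in\Prop_2$. An event shared by these two agents is called a
\emph{meeting}. The formulas
\[
\mathit{in}=\bigwedge_{r\leq k}(a_r\leqv\comm{2}{b_r}),\qquad
\mathit{out}=\bigwedge_{r\leq k}(\X a_r\leqv\comm{2}{\X b_r})
\]
say that the registers agree at a meeting and just after it. Let $\delta_k$
be the implication whose hypothesis is the conjunction of
\begin{gather*}
\textstyle
\gf{1}{\G(\neg\comm{2}{\top}\limp\bigwedge_r(a_r\leqv\X a_r))},\qquad
\gf{2}{\G(\neg\comm{1}{\top}\limp\bigwedge_r(b_r\leqv\X b_r))},\\
\gf{1}{\G((\comm{2}{\top}\wedge\mathit{in})\limp\mathit{out})},
\end{gather*}
and whose conclusion is
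\[
\gf{1}{\G((\comm{2}{\top}\wedge\mathit{in})\limp
\G(\comm{2}{\top}\limp\mathit{in}))}.
\]
The hypothesis says that the registers change only on leaving a meeting, and
that meetings preserve agreement. By induction on the meetings, $\delta_k$
is valid. We will show that every derivation of $\delta_k$ in a sound
calculus uses a rule with more than $k$ propositions of agent~1.

Fix $d\geq1$ and a finite set $Z$ of propositions that includes both
registers. A formula is \emph{tame} if its propositions belong to $Z$ and
its $\X$-depth is at most $d$. Here the $\X$-depth is the largest number of
occurrences of $\X$ on a branch of the syntax tree. Fix also distinct
propositions $a'_0,\dots,a'_k,w\in\Prop_1\setminus Z$.

A \emph{value} is an element of $\{0,1\}^{k+1}$. A local state of agent 1 or
2 \emph{has value} $x$ if the register of that agent spells $x$ and all its
other propositions in $Z$ are false. A state of agent~1 \emph{announces} the
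value spelled by $a'_0,\dots,a'_k$. A \emph{type} is a quadruple of values
$(x,y,x',y')$ such that $x=y$ if and only if $x'=y'$.

An event $e_0$ of a structure $\mu$ \emph{starts a tail} if there are events
$e_0<e_1<\cdots$, all with $\Ids(e_t)=\{1,2\}$, that satisfy the following
conditions. We write $o_t$ for the value that agent~1 announces at $e_t$.
\begin{description}
\item[(T1)] Between $e_t$ and $e_{t+1}$, each of the agents 1 and 2 has
exactly $d+1$ events, all private. Their states at these events and at
$e_{t+1}$ form \emph{round} $t$.
\item[(T2)] In round $t$, all states of agent~1 have the same value $x_t$,
and all states of agent~2 have the same value $y_t$.
\item[(T3)] Each quadruple $(x_t,y_t,o_{t+1},y_{t+1})$ is a type, called the
type of round $t$. Every type is the type of infinitely many rounds.
\end{description}
Given a relation $R$ on values, we speak of an \emph{$R$-tail} if
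$o_t\mathrel{R}x_t$ for all $t\geq0$.

If $e_0$ starts a tail, we call $(\mu,e_0)$ a \emph{twisted structure}.
Formulas are evaluated in it as in $\mu$, with one exception. In the state
of agent~1 at $e_t$, the operator $\X$ refers to the first state of agent~1
in the earliest round $t'\geq t$ with $x_{t'}=o_t$. Such a round exists by
(T3). Thus agent~1 appears to leave $e_t$ with the value that it announced.

The \emph{distance} of a state of round $t$ is the number $h\leq d+1$ of
local steps from it to the state at $e_{t+1}$. For $r\leq d$, its
\emph{$r$-view} consists of its agent together with
\begin{itemize}
\item its value, if $h>r$;
\item the number $h$ and the type of round $t$, if $h\leq r$.
\end{itemize}

\begin{lemma}\label{lem:view}
Let $\varphi$ be a tame local formula of $\X$-depth at most $r\leq d$. Its
truth at a state of a round depends only on the $r$-view of that state, and
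not on the twisted structure.
\end{lemma}
\begin{proof}
We use induction on $\varphi$, for all $r$ at once. A view determines the
value of the state, which settles the propositions. The connectives are
immediate.

Consider $\comm{j}{\psi}$. If $h>0$ then the last event is private, so the
formula is equivalent to $\psi$ when $j$ is the agent of the state, and is
false otherwise. If $h=0$ then the formula is false for $j\notin\{1,2\}$. For
$j\in\{1,2\}$ it refers to a state with distance $0$ in the same round.

For $\X\psi$, the $r$-view of a state determines the $(r-1)$-view of the
state to which $\X$ refers. If $h>0$, that state has distance $h-1$ in the
same round. If $h=0$, it has distance $d+1$, and its value is $o_{t+1}$ or
$y_{t+1}$, which the type provides.

For $\G\psi$, condition (T3) shows that every possible $r$-view of the agent
occurs infinitely often. So $\G\psi$ holds exactly when $\psi$ holds for all
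these views.
\end{proof}

For tame $\varphi\in\LL_1$, let $v_x(\varphi)$ be its truth value at the
first state of agent~1 in a round with $x_t=x$. This is well defined by
Lemma~\ref{lem:view}. The map $v_x$ commutes with the connectives, and the
proof above gives
\begin{equation}\label{eq:far}
\begin{gathered}
v_x(\X\psi)=v_x(\comm{1}{\psi})=v_x(\psi),\qquad
v_x(\comm{j}{\psi})=\mathit{false}\ \text{ for }j\neq1,\\
v_x(\G\psi)\text{ does not depend on }x,
\end{gathered}
\end{equation}
whenever the formulas involved are tame.

The next lemma says that tame formulas cannot tell which false announcements
are made.

\begin{lemma}\label{lem:relabel}
Let $R$ be an equivalence relation on values that is not the identity.
\begin{enumerate}
\item Any values $o_0,y_0$ extend to sequences $(o_t),(x_t),(y_t)$ that
satisfy (T3) and have $o_t\mathrel{R}x_t$ for all $t$.
\item For every twisted structure $(\mu,e_0)$ there is a twisted structure
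$(\mu',e_0)$ with an $R$-tail that satisfies the same tame global formulas.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Say that two pairs of values are on the same side if both are equal pairs
or both are unequal pairs. Given $(o_t,y_t)$, we may choose any $x_t$ related
to $o_t$, and then any $(o_{t+1},y_{t+1})$ on the side of $(x_t,y_t)$. With
$x_t=o_t$ throughout, we can produce any type of the current side within two
rounds. To change sides, take distinct values $u\mathrel{R}u'$. From the
equal side choose $(o_t,y_t)=(u,u)$ and $x_t=u'$. From the unequal side
choose $(o_t,y_t)=(u',u)$ and $x_t=u$. Hence we can go through all types
again and again.

2. Obtain $\mu'$ by relabelling the states of the rounds according to part~1,
keeping $o_0$ and $y_0$. Tame formulas keep their truth values at all states
outside the rounds, by induction on the formula. Indeed, from such a state
$\text{\copyright}_j$ never leads into a round. The operator $\X$ does so
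only at $e_0$, where it leads to a state of distance $d+1$ and value $o_0$ or
$y_0$. For agents 1 and 2, the operator $\G$ ranges over the same states
outside the rounds in both structures, and over all views inside them. These
two cases are settled by Lemma~\ref{lem:view}.
\end{proof}

To apply the soundness of a rule, we must express twisted satisfaction by
ordinary formulas. Given $R$, there is a formula $E\in\LL_1$ that holds, in
any structure, exactly at the states that satisfy $\G w$ and whose last event
starts an $R$-tail. It has the form
\[
\G w\wedge\comm{2}{\top}\wedge\G(\comm{2}{\top}\limp\mathit{Round})\wedge
\bigwedge_{\text{types }T}\G\F(\comm{2}{\top}\wedge\mathit{Type}_T).
\]
Here $\mathit{Round}$ says that the last event belongs to no other agent, and
that it is followed by a round as in (T1) and (T2). It also says that the
quadruple of this round is a type, and that the value of agent~1 in it is
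$R$-related to the current announcement. The formula $\mathit{Type}_T$ says
that the quadruple is $T$. Both formulas inspect at most $d+3$ further states
of each agent, so they can be written with $\X$ and $\text{\copyright}$.

In a structure $\nu$, either $E$ holds nowhere, or it holds exactly at the
events $e_0,e_1,\dots$ of one $R$-tail. Put $\hat\nu=\nu$ in the first case
and $\hat\nu=(\nu,e_0)$ in the second. Let $\varphi\mapsto\varphi^\dagger$ be
the translation of tame formulas that fixes propositions and commutes with
all operators, except that in $\LL_1$
\[
(\X\psi)^\dagger=(\neg E\wedge\X\psi^\dagger)\vee
\Bigl(E\wedge\bigvee_{x:\,v_x(\psi)=\mathit{true}}\mathit{ann}_x\Bigr),
\]
where $\mathit{ann}_x$ says that $x$ is announced. By induction on tame
$\varphi$, local or global, we have at every state of every structure $\nu$
\begin{equation}\label{eq:dagger}
\varphi^\dagger\text{ holds in }\nu\quad\text{iff}\quad
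\varphi\text{ holds in }\hat\nu.
\end{equation}

\begin{theorem}\label{thm:neg}
Let $n\geq2$. A sound calculus for \DTLo\ in which every rule contains at
most $k$ distinct propositions of agent~1 does not derive $\delta_k$. In
particular, \DTLo\ has no finite sound and complete calculus.
\end{theorem}
\begin{proof}
Suppose that $\delta_k$ has a derivation. Choose $d$ and $Z$ so that all its
formulas are tame. They are valid, by soundness. We show by induction that
they also hold in every twisted structure.

Consider a step that applies a rule with premises $\alpha_1,\dots,\alpha_m$
and conclusion $\alpha$ under a substitution $\sigma$. Let $x\mathrel{R}x'$
mean that $v_x(\sigma p)=v_{x'}(\sigma p)$ for every $p\in\Prop_1$ in the
rule. There are at most $2^k$ classes and $2^{k+1}$ values, so $R$ is not the
identity. By \eqref{eq:far} and induction on $\psi$,
\begin{equation}\label{eq:blind}
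x\mathrel{R}x'\quad\text{implies}\quad v_x(\sigma\psi)=v_{x'}(\sigma\psi)
\end{equation}
for every subformula $\psi\in\LL_1$ of the rule.

Take the translation $\dagger$ for this $R$. Let $\tau$ be the substitution
that sends each variable $p$ of the rule, local or global, to
$(\sigma p)^\dagger$. We claim that for every structure $\nu$ and every
subformula $\psi$ of the rule, $\tau\psi$ holds in $\nu$ exactly where
$\sigma\psi$ holds in $\hat\nu$. For variables this is \eqref{eq:dagger}. In
the induction step, the two semantics differ only for $\X\psi$ in the state
of agent~1 at some $e_t$. There $\tau(\X\psi)$ has the truth value
$v_{x_t}(\sigma\psi)$ in $\nu$, by the induction hypothesis, while
$\sigma(\X\psi)$ has the truth value $v_{o_t}(\sigma\psi)$ in $\hat\nu$.
These agree by \eqref{eq:blind}, which proves the claim.

Each $\sigma\alpha_l$ holds in all ordinary and all twisted structures. By
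the claim, each $\tau\alpha_l$ is valid. By soundness, $\tau\alpha$ is valid.
Now let $(\mu,e_0)$ be any twisted structure, and take $\mu'$ from
Lemma~\ref{lem:relabel}. Make $w$ true in $\mu'$ exactly from $e_0$ on. This
does not affect tame formulas, and it ensures $\widehat{\mu'}=(\mu',e_0)$.
Since $\mu'$ satisfies $\tau\alpha$, the formula $\sigma\alpha$ holds in
$(\mu',e_0)$, and hence in $(\mu,e_0)$. This completes the induction.

It remains to refute $\delta_k$ in a twisted structure. Let $e_0$ be the
first event of agents 1 and 2, and let all other agents have only private
events. Use one and the same value for the initial states of agents 1 and 2,
for their states at $e_0$, and for $o_0$ and $y_0$. Complete the tail by
Lemma~\ref{lem:relabel}(1), with $R$ the total relation. The first two
hypotheses of $\delta_k$ hold by this choice and (T2). At $e_0$ the formula
$\mathit{out}$ holds. At $e_{t+1}$, $\mathit{in}$ means $x_t=y_t$ and
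$\mathit{out}$ means $o_{t+1}=y_{t+1}$, so the third hypothesis holds by
(T3). But (T3) also makes $\mathit{in}$ true at infinitely many meetings and
false at infinitely many. So the conclusion of $\delta_k$ fails, a
contradiction.
\end{proof}

\section{Calculi with Until}\label{sec:pos}

We now work in \DTLu, with any $n\geq1$. For $N\in\mathbb N$, the calculus
$\mathcal H_N$ has modus ponens as its only proper rule. Its axiom schemes
are three standard schemes for propositional logic, together with all valid
formulas of length at most $N$, taken up to renaming of propositions. This
calculus is finite and sound. We will show that it is complete once $N$ is
large enough in terms of $n$.

We use some valid formulas as axioms without further comment. Their lengths
depend only on $n$, and we bound them in the proof of
Theorem~\ref{thm:pos}.

The plan is as follows. Given a consistent formula $\alpha$, we choose a
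bounded number of formulas, called labels, that summarize the automaton of
$\alpha$. A formula of bounded length describes how the labels occur
together. That formula has a model, because otherwise its negation would be
an axiom. The model need not satisfy $\alpha$, but we can extract an
accepting run of the automaton from it.

\subsection{Paths and blocks}

We begin with some facts about an arbitrary structure. A \emph{node} of
\emph{sort} $i$ is a pair $(i,e)$ with $e\in\Ev_i$. We identify it with the
state of $i$ at $e$. We add a \emph{root}, of sort $0$, at which global
formulas are evaluated. Put $\Box_i\varphi=\gf{i}{\X\G\varphi}$, which says
that $\varphi$ holds at all nodes of sort $i$, and put $\Box_0\alpha=\alpha$.

Reserve a proposition $m_i\in\Prop_i$ for each agent. A node of sort $i$ is
\emph{marked} if it satisfies $m_i$. An event is marked if one of its nodes
is. A \emph{move} is one of the following partial functions, each with a
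modality that evaluates a formula at its result.
\begin{itemize}
\item $\mf_j$ leads from the root to the first node of agent $j$, and
$\mv{\mf_j}\varphi=\gf{j}{\X\varphi}$.
\item $\ms$ leads from a node to the next node of the same agent, and
$\mv{\ms}\varphi=\X\varphi$.
\item $\mc_j$ leads from $(i,e)$ to $(j,f)$, where $f$ is the first event of
$\Ev_i\cap\Ev_j$ with $f\geq e$, and
$\mv{\mc_j}\varphi=(\neg\comm{j}{\top})\until\comm{j}{\varphi}$.
\item $\mm$ leads from $(i,e)$ to the first marked node $(i,f)$ with
$f\geq e$, and $\mv{\mm}\varphi=(\neg m_i)\until(m_i\wedge\varphi)$.
\end{itemize}
A \emph{path} is a finite sequence of moves with a specified initial sort,
which determines its final sort. A \emph{loop} is a path whose initial and
final sorts are the same agent. A \emph{link} is a path that consists of at
most $n-1$ moves, all of the form $\mc_j$. We write $z\pi$ for the result of
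following $\pi$ from $z$, and $\mv{\pi}$ for the composite modality. Thus
$\mv{\pi}\varphi$ holds at $z$ if and only if $z\pi$ is defined and satisfies
$\varphi$. A node is \emph{within $r$ of} $z$ if it equals $z\pi$ for some
path of length at most $r$.

The first part of the next lemma is a future version of
\cite[Proposition~3.6]{agkw24}.

\begin{lemma}\label{lem:paths}
\begin{enumerate}
\item Let $(i,e)$ be a node. If $f$ is the first event of agent $j$ in
$\up e$, then some link leads from $(i,e)$ to $(j,f)$.
\item Let $z$ be a node or the root. If two nodes of the same sort are within
$r$ of $z$, then one of them is within $r+n$ of the other.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Take a chain \eqref{eq:chain} from $e$ to $f$. By induction on $t$, the
path $\mc_{i_1}\cdots\mc_{i_t}$ leads from $(i,e)$ to a node of agent $i_t$
whose event lies between $e$ and $g_t$. The whole path therefore ends at an
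event of $j$ between $e$ and $f$, which must be $f$.

2. Let the nodes be $y=(j,f)$ and $y'=(j,f')$, with $f\leq f'$. Let
$z=z_0,z_1,\dots,z_s=y'$ be the successive results of a path of length
$s\leq r$. Let $t$ be least such that $z_t$ is a node whose event is in
$\up f$. It suffices to show that $z_t$ is within $n$ of $y$.

If $t=0$ then the event of $z$ is $f$, because moves never go down in the
causal order. So $z=y\mc_i$, where $i$ is the sort of $z$.

If $t>0$, let $l$ be the sort of $z_{t-1}$, or the sort of $z_t$ if $z_{t-1}$
is the root. The event of $z_t$ belongs to $\Ev_l\cap\up f$. Let $g$ be the
first event of this set. By part~1, $(l,g)$ is within $n-1$ of $y$. Moreover,
$z_{t-1}$ is the root or lies strictly before $(l,g)$. If the move from
$z_{t-1}$ to $z_t$ is $\mf_l$ or $\ms$, it follows that $z_t=(l,g)$.
Otherwise the move searches along agent $l$ and does not stop before $g$.
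The same move then leads from $(l,g)$ to $z_t$.
\end{proof}

Let $U$ be an upward closed set of events, and let $P\subseteq\Ids(U)$. The
\emph{front} $\fr_P(U)$ is the tuple of nodes $(j,f_j)$, for $j\in P$, where
$f_j$ is the first event of $j$ in $U$.

A \emph{block} is a finite set $B$ of events with a least element $e$ such
that
\begin{description}
\item[(B1)] $\up e\setminus B$ is upward closed;
\item[(B2)] no event of $B\setminus\{e\}$ is marked;
\item[(B3)] every minimal event of $\up e\setminus B$ is marked or belongs to
an agent outside $\Ids(B)$.
\end{description}
With $P=\Ids(B)$, its \emph{entry} is $\fr_P(\up e)$ and its \emph{exit} is
$\fr_P(\up e\setminus B)$. By (B1), these give the first event of each agent
in $B$ and the successor of its last event in $B$. A block may be arbitrarily
large, but its boundary has short addresses.

\begin{lemma}\label{lem:address}
Let $B$ be a block with least element $e$, and let $i\in\Ids(e)$. All nodes
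of the entry and the exit of $B$ are within $2n$ of $(i,e)$.
\end{lemma}
\begin{proof}
For the entry, apply Lemma~\ref{lem:paths}(1). Let $(j,f)$ belong to the
exit, and let $g\leq f$ be minimal in $\up e\setminus B$. By (B1), $f$ is the
first event of $j$ in $\up g$. So it suffices to find a node of $g$ within
$n+1$ of $(i,e)$.

All events of $\up e$ strictly below $g$ belong to $B$. If $g$ belongs to an
agent $l\notin\Ids(B)$, then it is the first event of $l$ in $\up e$, and a
link leads to $(l,g)$. Otherwise some node $(l,g)$ is marked. Follow a link
to the first event of $l$ in $\up e$, apply $\ms$ if this event is $e$, and
then apply $\mm$. By (B2), the result is $(l,g)$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $V\subseteq U$ be upward closed sets of events. Suppose that
$W=U\setminus V$ is finite and has no marked event, and that every minimal
event of $V$ is marked or belongs to an agent outside $\Ids(W)$. Let
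$e_1,\dots,e_r$ be the minimal events of $W$, and put
\[
U_t=V\cup\up e_{t+1}\cup\dots\cup\up e_r\qquad(0\leq t\leq r).
\]
Then $U_0=U$, $U_r=V$, and each $B_t=U_{t-1}\setminus U_t$ is a block with
least element $e_t$. The front of $U_t$ is obtained from the front of
$U_{t-1}$ by replacing the entry of $B_t$ with its exit.
\end{lemma}
\begin{proof}
The two equalities are clear. We have $e_t\notin U_t$ and
$B_t=\up e_t\setminus U_t\subseteq W$, which gives (B1) and (B2).

Suppose that a minimal event $g$ of $\up e_t\setminus B_t=\up e_t\cap U_t$
violates (B3). Each agent of $g$ then has an event in $B_t$. That event
precedes $g$, since $U_t$ is upward closed. So every immediate local
predecessor of $g$ lies in $\up e_t$, and by the minimality of $g$ it lies
outside $U_t$. It follows that $g$ is minimal in $U_t$. Hence $g$ is either a
minimal event of $V$ or one of $e_{t+1},\dots,e_r$. The first case
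contradicts the hypothesis, and the second contradicts $g>e_t$.

For the last assertion, note that $U_{t-1}\cap\Ev_j$ and $U_t\cap\Ev_j$ are
final segments of $\Ev_j$ whose difference is $B_t\cap\Ev_j$.
\end{proof}

\subsection{Points and the automaton}

From now on, fix a global formula $\alpha$ whose negation is not derivable in
$\mathcal H_N$, and a maximal consistent set $\Gamma$ of global formulas with
$\alpha\in\Gamma$. Our aim is to satisfy $\alpha$.

The set $\{\varphi\mid\Box_i\varphi\in\Gamma\}$ is closed under propositional
consequence. This follows from the axioms $\Box_i\psi$, for $\psi$ one of the
three propositional axioms or $\top$, and
$\Box_i(p\limp q)\limp(\Box_ip\limp\Box_iq)$. A \emph{point} of sort $i$ is a
maximal propositionally consistent subset of $\LL_i$ that includes this set.
The only point of sort $0$ is $\Gamma$. By Lindenbaum's lemma, for every sort
$s$,
\begin{equation}\label{eq:box}
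\Box_s\varphi\in\Gamma\quad\text{iff}\quad
\varphi\text{ belongs to all points of sort }s.
\end{equation}

Let $\kappa$ be a move from sort $s$ to sort $j$. We have the axioms
\begin{gather*}
\Box_s(\mv\kappa p\limp\mv\kappa\top),\qquad
\Box_jp\limp\Box_s(\mv\kappa\top\limp\mv\kappa p),\\
\Box_s(\mv\kappa\top\limp(\mv\kappa\neg p\leqv\neg\mv\kappa p)),\\
\Box_s(\mv\kappa\top\limp(\mv\kappa(p\limp q)\leqv
(\mv\kappa p\limp\mv\kappa q))).
\end{gather*}
So, if a point $\Delta$ of sort $s$ contains $\mv\kappa\top$, then
$\Delta\kappa=\{\varphi\mid\mv\kappa\varphi\in\Delta\}$ is a point of sort
$j$. Otherwise we leave $\Delta\kappa$ undefined. In this way paths act on
points, and $\mv\pi\varphi\in\Delta$ if and only if $\Delta\pi$ is defined
and contains $\varphi$. When the move $\mm$ acts on points, the proposition
$m_i$ in its modality is replaced by a formula $M_i$. We choose $M_i$ in
Section~\ref{sec:labels}, before $\mm$ is first applied to a point.

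Let $\cl_j$ consist of $\top$ and the subformulas of $\alpha$ in $\LL_j$. An
\emph{atom} of agent $j$ is a subset of $\cl_j$ that, read as a truth
assignment, respects $\top$, $\neg$ and $\limp$. A point $\Delta$ of sort $j$
has the atom $\at(\Delta)=\Delta\cap\cl_j$. For atoms of agent $j$, we write
$A\to A'$ if, for all formulas of $\cl_j$ of the following forms,
\begin{itemize}
\item $\X\varphi\in A$ iff $\varphi\in A'$;
\item $\varphi\until\psi\in A$ iff $\psi\in A$, or $\varphi\in A$ and
$\varphi\until\psi\in A'$.
\end{itemize}

A \emph{configuration} over $P\subseteq\Id$ is a tuple $q=(q_j)_{j\in P}$ of
atoms. The atom $q_j$ describes the state that agent $j$ will reach with its
next event. There is a \emph{step} from $q$ to $q'$, with a nonempty set
$D\subseteq P$ of participants, if
\begin{itemize}
\item $q_j\to q'_j$ for $j\in D$, and $q_j=q'_j$ for $j\in P\setminus D$;
\item for $j\in D$ and $\comm{l}{\varphi}\in\cl_j$, we have
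$\comm{l}{\varphi}\in q_j$ iff $l\in D$ and $\varphi\in q_l$.
\end{itemize}
A \emph{run} is a sequence of consecutive steps. A run over $P$ remains a run
when idle agents are added to $P$.

The \emph{conditions} of agent $j$ are $\top$ and the formulas
$(\varphi\until\psi)\limp\psi$ with $\varphi\until\psi\in\cl_j$. Conditions
of different agents are regarded as different. A step from $q$ \emph{meets} a
condition of agent $j$ if $j$ participates and $q_j$ makes the condition
true. We write $q\run_Sq'$ if some finite, possibly empty, run from $q$ to
$q'$ meets every condition in $S$. An infinite run over $P$ is
\emph{accepting} if it meets every condition of every agent in $P$ infinitely
often.

Put $A_j^0=\{\varphi\in\cl_j\mid\gf{j}{\varphi}\in\Gamma\}$, and let
$q^0=(\at(\Gamma\mf_j))_{j\in\Id}$. The point $\Gamma\mf_j$ exists by the
axiom $\gf{j}{\X\top}$.

\begin{lemma}\label{lem:aut}
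If there is an accepting run from $q^0$, then $\alpha$ is satisfiable.
\end{lemma}
\begin{proof}
We use the axioms saying that $@_j$ commutes with $\top$, $\neg$ and $\limp$,
together with $\neg\gf{j}{\comm{l}{p}}$ and
$\gf{j}{(p\until p')\leqv(p'\vee(p\wedge\X(p\until p')))}$. They show that
$A_j^0$ is an atom without communication formulas, and that $A_j^0\to q^0_j$.

Take the steps of the run as events, each belonging to its participants, and
order the events of each agent as in the run. The conditions $\top$ make
every life-cycle infinite. Assign $A_j^0$ to the initial state of $j$, and
assign $q_j$ to the state of $j$ at a step from $q$. Label each state with
the propositions in its atom. Consecutive atoms of an agent are related by
$\to$.

By induction on formulas, a member of $\cl_j$ holds at a state of $j$ if and
only if it belongs to the atom of that state. The cases of $\X$ and
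$\text{\copyright}$ follow from the definitions of $\to$ and of a step. If
$\varphi\until\psi$ holds, then it belongs to the atom, by backward induction
from a state where $\psi$ holds. If it belongs to the atom, then it and
$\varphi$ remain in the atoms for as long as $\psi$ is absent. The
corresponding condition prevents $\psi$ from being absent forever.

Hence a subformula $\gf{j}{\varphi}$ of $\alpha$ is satisfied exactly when it
belongs to $\Gamma$. So $\alpha$ is satisfied.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\Delta$ be a point of sort $i\in\Id$, and let
$D=\{j\mid\comm{j}{\top}\in\Delta\}$. There is a step with participants $D$
from $(\at(\Delta\mc_j))_{j\in D}$ to $(\at(\Delta\mc_j\ms))_{j\in D}$.
\end{lemma}
\begin{proof}
The axioms $\Box_i\comm{i}{\top}$, $\Box_i(\comm{j}{\top}\limp\mv{\mc_j}\top)$
and $\Box_j\X\top$ show that $D\neq\emptyset$ and that the points exist. The
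relation $\to$ holds by the definition of $\ms$ and the axiom
$\Box_j((p\until p')\leqv(p'\vee(p\wedge\X(p\until p'))))$. The clause for
communication formulas follows from the axiom
\[
\Box_i\bigl(\comm{j}{\top}\limp
(\mv{\mc_j}\comm{l}{p}\leqv(\comm{l}{\top}\wedge\mv{\mc_l}p))\bigr).
\]
\end{proof}

\subsection{A bounded set of labels}\label{sec:labels}

The number of atoms and the number of conditions both depend on $\alpha$. We
remove these two dependencies in turn. A \emph{complete conjunction} over a
finite set of formulas contains, for each member, either that member or its
negation.

\paragraph{Markers and selected conditions.}
The \emph{components} are the classes of the least equivalence relation on
$\Id$ that relates $i$ and $j$ whenever
$\gf{i}{\G\F\comm{j}{\top}}\in\Gamma$. Choose a \emph{leader} in each
component. For a leader $i$, consider the formulas $\mv\pi\varphi$, where
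$\pi$ is a link from sort $i$ to some sort $j$ and $\varphi\in\cl_j$. The
disjunction of all complete conjunctions over these formulas is a tautology.
By the axioms
\[
\Box_ip\limp\gf{i}{\G\F p},\qquad
\gf{i}{\G\F(p\vee p')}\limp(\gf{i}{\G\F p}\vee\gf{i}{\G\F p'}),
\]
one of these conjunctions, $M_i$, satisfies $\gf{i}{\G\F M_i}\in\Gamma$. Some
point contains $M_i$, by \eqref{eq:box} and the axiom
$\Box_i\neg p\limp\neg\gf{i}{\G\F p}$. For an agent $i$ that is not a leader,
put $M_i=\neg\top$. The move $\mm$ now acts on points. By the axiom
$\Box_i(\mv\mm\top\limp\mv\mm m_i)$, its result always contains $M_i$.

Let $C$ be a component with leader $i$. A \emph{guess} for $C$ is a tuple
$\gamma=(\gamma_j)_{j\in C}$, where $\gamma_j$ is a link from sort $i$ to
sort $j$ that is defined at the points containing $M_i$. It determines the
configuration
\[
q_\gamma=(\at(\Delta\gamma_j))_{j\in C},
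\]
which is the same for all points $\Delta$ that contain $M_i$. Call $\gamma$
\emph{good} if $q_\gamma\run_{\{\psi\}}q_\gamma$ for every condition $\psi$
of every agent in $C$. In that case, repeating these cycles gives an
accepting run from $q_\gamma$. For each guess that is not good, \emph{select}
one condition $\psi_\gamma$ for which there is no such cycle. The number of
selected conditions is bounded in terms of $n$. From now on, $S$ denotes a
set that is empty or consists of one selected condition.

\paragraph{Colours.}
Put $L=2n+2$. A \emph{colouring} of the points of sort $j$ is a map with
finitely many values in which each class is the set of points containing some
formula. For instance, $\at$ is a colouring.

\begin{lemma}\label{lem:cv}
For every loop $\rho$ of sort $j$, there is a colouring $\chi_\rho$ with at
most nine colours such that, whenever $\Delta\rho$ is defined,
\[
\at(\Delta)\neq\at(\Delta\rho)\quad\text{implies}\quad
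\chi_\rho(\Delta)\neq\chi_\rho(\Delta\rho).
\]
\end{lemma}
\begin{proof}
The colouring $\at$ satisfies the implication. Suppose that $\chi$ satisfies
it and has $c\geq10$ colours, written with $b=\lceil\log_2c\rceil$ bits. Put
$\chi'(\Delta)=*$ if $\Delta\rho$ is undefined or
$\chi(\Delta)=\chi(\Delta\rho)$. Otherwise put $\chi'(\Delta)=(r,u)$, where
$r$ is the first position at which $\chi(\Delta)$ and $\chi(\Delta\rho)$
differ, and $u$ is the bit of $\chi(\Delta)$ at that position.

The classes of $\chi'$ are defined from those of $\chi$ by connectives and
$\mv\rho$. If $\chi'(\Delta)=(r,u)$ then $\chi'(\Delta\rho)\neq(r,u)$,
because bit $r$ of $\chi(\Delta\rho)$ is not $u$. So $\chi'$ satisfies the
implication. It has at most $2b+1<c$ colours, and we repeat the construction
until at most nine remain.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $\Delta$ be a point of any sort. Let $\pi,\pi'$ be paths of length at
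most $L$ that are defined at $\Delta$ and end in the same sort $j\in\Id$.
Suppose that $\chi_\rho(\Delta\pi)=\chi_\rho(\Delta\pi')$ for all loops
$\rho$ of sort $j$ and length at most $L+n$. Then
$\at(\Delta\pi)=\at(\Delta\pi')$.
\end{lemma}
\begin{proof}
Let $K$ be the set of pairs $(\pi\rho,\pi')$ and $(\pi'\rho,\pi)$, for these
loops $\rho$. Take a new proposition $p_{\theta,\theta'}\in\Prop_j$ for each
pair. Let $s$ be the sort of $\Delta$. By Lemma~\ref{lem:paths}(2), the
formula
\[
\Box_s\Bigl((\mv\pi\top\wedge\mv{\pi'}\top)\limp
\bigvee_{(\theta,\theta')\in K}\bigl(\mv\theta\top\wedge
(\mv\theta p_{\theta,\theta'}\leqv\mv{\theta'}p_{\theta,\theta'})\bigr)\Bigr)
\]
is valid, and we use it as an axiom. It follows that
$\Delta\theta=\Delta\theta'$ for some pair in $K$. Otherwise, for each pair
with $\Delta\theta$ defined, substitute for $p_{\theta,\theta'}$ a formula
that distinguishes the two points, and substitute $M_i$ for each $m_i$. This
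instance would contradict \eqref{eq:box}.

Thus one of $\Delta\pi,\Delta\pi'$ is the image of the other under one of the
loops $\rho$, and Lemma~\ref{lem:cv} applies.
\end{proof}

\paragraph{The description.}
The \emph{labels} are the following formulas.
\begin{enumerate}
\item The markers $M_i$.
\item The selected conditions.
\item For each loop $\rho$ of length at most $L+n$, four formulas that define
the bits of $\chi_\rho$.
\item The formulas $\mathit{Reach}(\bar\pi,\bar\pi',S)$. Here
$\bar\pi=(\pi_j)_{j\in P}$ and $\bar\pi'=(\pi'_j)_{j\in P}$, with
$P\neq\emptyset$, are tuples of paths of length at most $2n$ from a common
sort $i\in\Id$, and $\pi_j,\pi'_j$ end in sort $j$. The formula is
\[
\bigvee_{q\run_Sq'}\ \bigwedge_{j\in P}
\bigl(\mv{\pi_j}\widehat{q_j}\wedge\mv{\pi'_j}\widehat{q'_j}\bigr),
\]
where $\widehat A$ is the complete conjunction over $\cl_j$ that describes
the atom $A$.
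\end{enumerate}
The labels may be long, but their number is bounded in terms of $n$. Give
each label its own proposition as a \emph{name}, using $m_i$ for $M_i$. Let
$\sigma$ be the substitution that replaces each name by its label.

A \emph{pattern} of sort $s$ is a complete conjunction over the following
formulas: $\mv\pi\top$ and $\mv\pi p$, for each path $\pi$ of length at most
$L$ from sort $s$ to an agent and each name $p$ of that agent; and, if
$s\neq0$, the formulas $\comm{j}{\top}$. Every point contains $\sigma\zeta$
for exactly one pattern $\zeta$, which we call its pattern. The
\emph{description} $\beta$ is the conjunction of
\begin{itemize}
\item for each sort $s$, including $0$, the formula
$\Box_s(\zeta_1\vee\dots\vee\zeta_r)$, where the $\zeta_l$ are the patterns
of the points of sort $s$;
\item the formulas $\gf{i}{\G\F p}$, where $p\in\Prop_i$ names the marker of
a leader or a selected condition;
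\item for all $i,j$, whichever of $\gf{i}{\G\F\comm{j}{\top}}$ and its
negation belongs to $\Gamma$.
\end{itemize}

\begin{lemma}\label{lem:desc}
The description $\beta$ is satisfiable.
\end{lemma}
\begin{proof}
We have $\sigma\beta\in\Gamma$. This follows from \eqref{eq:box}, the choice
of the markers, and the axioms $\gf{i}{\G\F\top}$ and
$\gf{i}{\G\F((p\until p')\limp p')}$. The length of $\neg\beta$ is bounded in
terms of $n$. If it were valid then it would be an axiom, and $\Gamma$ would
also contain $\neg\sigma\beta$.
\end{proof}

\subsection{Completeness}

Fix a model $\nu$ of $\beta$. Events, nodes and blocks are from now on those
of $\nu$. Each node $z$ satisfies the pattern of some point of its sort.
Choose such a point and call it $z^*$. For the root, let $z^*=\Gamma$. For
every path $\pi$ of length at most $L$ that ends at an agent, and every name
$p$ of that agent,
\begin{equation}\label{eq:twin}
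\begin{gathered}
z\pi\text{ is defined iff }z^*\pi\text{ is defined,}\\
\text{and in that case }p\text{ holds at }z\pi\text{ iff }\sigma p\in z^*\pi.
\end{gathered}
\end{equation}

We can now assign an atom to each node $y$ within $L$ of $z$:
\[
\at_z(y)=\at(z^*\pi),\quad\text{where $y=z\pi$ and $\pi$ has length at most $L$.}
\]
This does not depend on $\pi$. Indeed, if $z\pi=z\pi'$, then $z^*\pi$ and
$z^*\pi'$ have the same colours by \eqref{eq:twin}, and so the same atom by
Lemma~\ref{lem:sep}. We apply $\at_z$ to tuples of nodes componentwise.

The maps $\at_y$ and $\at_z$ may assign different atoms to the same node. The
next lemma shows that reachability nevertheless passes from one to the other.

\begin{lemma}\label{lem:transfer}
Let $z$ be a node or the root, and let $y$ be a node within $2$ of $z$. Let
$u,u'$ be tuples of nodes within $2n$ of $y$, each with one node of sort $j$
for every $j\in P$. If $\at_y(u)\run_S\at_y(u')$, then
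$\at_z(u)\run_S\at_z(u')$.
\end{lemma}
\begin{proof}
Write $y=z\theta$, with $\theta$ of length at most $2$. Choose tuples
$\bar\pi,\bar\pi'$ of paths of length at most $2n$ from $y$ to $u,u'$. The
hypothesis says that $\mathit{Reach}(\bar\pi,\bar\pi',S)\in y^*$. By
\eqref{eq:twin} at $y$, the name of this label holds at $y$. By
\eqref{eq:twin} at $z$, the label belongs to $z^*\theta$. The paths
$\theta\pi_j$ and $\theta\pi'_j$ have length at most $L$, so this is the
conclusion.
\end{proof}

Say that a set of events \emph{witnesses} $S$ if $S$ is empty, or if the name
of the condition in $S$ holds at a node of one of these events.

\begin{lemma}\label{lem:block}
Let $B$ be a block with least element $e$, entry $u$ and exit $u'$, and let
$z=(i,e)$ be a node of $e$. If $B$ witnesses $S$, then
$\at_z(u)\run_S\at_z(u')$.
\end{lemma}
\begin{proof}
We use induction on the size of $B$. Put $P=\Ids(B)$,
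$U=\up e\setminus\{e\}$ and $V=\up e\setminus B$. Since $z$ and $z^*$ have
the same pattern, $\Ids(e)=\{j\mid\comm{j}{\top}\in z^*\}$. For
$j\in\Ids(e)$, the $j$-components of $u$ and of $\fr_P(U)$ are $z\mc_j$ and
$z\mc_j\ms$. The other components of these two tuples coincide. So
Lemma~\ref{lem:step}, applied to $z^*$, gives a step from $\at_z(u)$ to
$\at_z(\fr_P(U))$. If $\{e\}$ witnesses $S$, then this step meets every
condition in $S$, by \eqref{eq:twin}.

By (B1)--(B3), Lemma~\ref{lem:split} applies to $U$ and $V$. It splits
$B\setminus\{e\}$ into smaller blocks $B_1,\dots,B_r$, with intermediate sets
$U=U_0\supseteq\dots\supseteq U_r=V$. The least element of $B_t$ is minimal
in $U$. It is therefore the immediate successor of $e$ for some agent $j$,
and it has the node $y=z\mc_j\ms$. The induction hypothesis gives a run from
the entry of $B_t$ to its exit under $\at_y$. By Lemmas~\ref{lem:address}
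and~\ref{lem:transfer}, there is also such a run under $\at_z$. Adding the
idle agents, we obtain
\[
\at_z(\fr_P(U_{t-1}))\run_{S_t}\at_z(\fr_P(U_t)),
\]
where $S_t=S$ if $B_t$ witnesses $S$, and $S_t=\emptyset$ otherwise. Every
node in these fronts belongs to $\fr_P(U)$ or to the exit of some $B_t$, so
it is within $L$ of $z$. We concatenate the first step with these runs, and
note that $\fr_P(V)=u'$.
\end{proof}

\begin{lemma}\label{lem:accept}
There is an accepting run from $q^0$.
\end{lemma}
\begin{proof}
Let $C$ be a component with leader $i$. Since $\nu$ satisfies $\beta$, agent
$i$ has infinitely many marked nodes. Let their events be
$g_1<g_2<\cdots$. Agents that are not leaders have no marked nodes.

We first show that $\Ids(\up g_r)=C$ for all $r$. By the last conjuncts of
$\beta$, the components are the connected components of the graph that joins
two agents when they share infinitely many events in $\nu$. Hence
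$C\subseteq\Ids(\up g_r)$. Only finitely many events are shared between
different components, and only finitely many events lie below those. So
equality holds for large $r$. By Lemma~\ref{lem:paths}(1), the set
$\Ids(\up g_r)$ is determined by which links are defined at $(i,g_r)$. By
\eqref{eq:twin}, this is determined by $M_i$. So the set does not depend on
$r$.

For each $r$, choose a tuple $\gamma^r$ of links that leads from $(i,g_r)$ to
$\fr_C(\up g_r)$. By \eqref{eq:twin}, it is a guess. The set
$B^r=\up g_r\setminus\up g_{r+1}$ is finite, because
$\Ids(\up g_r)=\Ids(\up g_{r+1})$. Its only marked event is $g_r$, because
$i$ is the only leader in $C$. Since $g_{r+1}$ is marked, $B^r$ is a block.

Let $z=(i,g_r)$, so that $z\ms\mm=(i,g_{r+1})$. Both $z^*$ and $z^*\ms\mm$
contain $M_i$. Hence $\at_z$ maps $\fr_C(\up g_r)$ to $q_{\gamma^r}$ and
$\fr_C(\up g_{r+1})$ to $q_{\gamma^{r+1}}$. Lemma~\ref{lem:block}, with the
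idle agents added, gives
\begin{equation}\label{eq:round}
q_{\gamma^r}\run_Sq_{\gamma^{r+1}}\quad\text{whenever $B^r$ witnesses $S$.}
\end{equation}

Some guess $\gamma$ equals $\gamma^r$ for infinitely many $r$. Suppose that
it is not good. Then $\psi_\gamma$ is a selected condition of an agent in
$C$, and by $\beta$ its name holds at infinitely many nodes. The finite
blocks $B^r$ cover $\up g_1$, which contains all but finitely many events of
that agent. So infinitely many of them witness $\{\psi_\gamma\}$. By
\eqref{eq:round} we get $q_\gamma\run_{\{\psi_\gamma\}}q_\gamma$, contrary to
the choice of $\psi_\gamma$. Hence $\gamma$ is good. Using \eqref{eq:round}
once more, there is an accepting run over $C$ from $q_{\gamma^1}$. Write
$g^C$ for $g_1$ and $q^C$ for $q_{\gamma^1}$.

It remains to reach the configurations $q^C$ from $q^0$. Let $z$ be the root,
$U=\Ev$ and $V=\bigcup_C\up g^C$. The set $U\setminus V$ is finite and has no
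marked event, and the minimal events of $V$ are marked. So
Lemma~\ref{lem:split} splits $U\setminus V$ into blocks. The least element of
each block is minimal in $\Ev$, and so it has a node of the form $z\mf_j$.
Apply Lemmas~\ref{lem:block}, \ref{lem:address} and~\ref{lem:transfer} to
each block, and concatenate as in the proof of Lemma~\ref{lem:block}. This
gives
\[
q^0=\at_z(\fr_{\Id}(\Ev))\run_\emptyset\at_z(\fr_{\Id}(V)).
\]
On a component $C$ with leader $i$, the front of $V$ is $\fr_C(\up g^C)$. We
have $z\mf_i\mm=(i,g^C)$, and $\Gamma\mf_i\mm$ contains $M_i$. So $\at_z$
maps this front to $q^C$. We continue by interleaving the accepting runs of
the components in turn, one step at a time.
\end{proof}

\begin{theorem}\label{thm:pos}
For every $n\geq1$, the logic \DTLu\ with $n$ agents has a sound and complete
calculus that consists of modus ponens and finitely many axiom schemes.
Specifically, $\mathcal H_N$ is complete for some $N=2^{2^{O(n^2\log n)}}$,
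and this calculus can be computed from $n$.
\end{theorem}
\begin{proof}
There are $2^{O(n\log n)}$ paths of length at most $L+n$. So there are
$2^{O(n^2\log n)}$ guesses, selected conditions and labels. A pattern has
length $2^{O(n^2\log n)}$, and the number of patterns is exponential in this
bound. This gives a computable bound $2^{2^{O(n^2\log n)}}$ on the length of
$\neg\beta$, which does not depend on $\alpha$, $\Gamma$ or $N$. The axioms
of Lemma~\ref{lem:sep} have length $2^{O(n\log n)}$. All other axioms that we
used have constant length. Let $N$ be the largest of these bounds.

By Lemmas~\ref{lem:aut} and~\ref{lem:accept}, every formula whose negation is
not derivable in $\mathcal H_N$ is satisfiable. Hence $\mathcal H_N$ is
complete. Its axioms can be listed because validity is decidable: the events
of a structure can be enumerated in an order that respects $\leq$, and
satisfaction is then a first-order property of an $\omega$-word (see
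also~\cite{bcrv09}).
\end{proof}

\subsection{Past operators and floating validity}

In many applications DTL has past operators, and global formulas are read as
invariants~\cite{bcrv09,bcrv11}. Let \DTLus\ extend \DTLu\ with the local
formulas $\Y\varphi$ and $\varphi\since\psi$. These are the mirror images of
$\X\varphi$ and $\varphi\until\psi$, with $\Y\varphi$ false at initial
states. A \emph{global state} is a finite downward closed set $\xi$ of
events. It satisfies $\gf{i}{\varphi}$ if $\varphi$ holds at $\xi\cap\Ev_i$.
A global formula is \emph{floating valid} if it holds at all global states of
all structures.

\begin{theorem}\label{thm:float}
For every $n\geq1$, the floating valid formulas of \DTLus\ with $n$ agents
are axiomatized by modus ponens and finitely many axiom schemes, which can be
computed from $n$.
\end{theorem}
\begin{proof}
Take the propositional schemes and the floating valid formulas of length at
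most $N$ as axioms. Given $\alpha\in\Gamma$ as before, we must satisfy
$\alpha$ at some global state. We repeat the previous proof with three
changes.

\emph{The anchor.} The formula
$@^0_i[\varphi]=\gf{i}{\top\since(\neg\comm{i}{\top}\wedge\varphi)}$ says, at
any global state, that $\varphi$ holds in the initial state of $i$. Replacing
$@_i$ by $@^0_i$ turns a formula that is valid in the anchored sense into a
floating valid one. We make this replacement in all axioms used above, in
$\Box_i$, $\mv{\mf_i}$ and $A_i^0$, and in the definitions of the components,
the markers and $\beta$.

\emph{The past.} We add two clauses to $A\to A'$. First, $\Y\varphi\in A'$ iff
$\varphi\in A$. Second, $\varphi\since\psi\in A'$ iff $\psi\in A'$, or
$\varphi\in A'$ and $\varphi\since\psi\in A$. In Lemmas~\ref{lem:aut}
and~\ref{lem:step} they are justified by the axioms that put
\[
\X\Y p\leqv p\qquad\text{and}\qquad
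\X(p\since p')\leqv(\X p'\vee(\X p\wedge(p\since p')))
\]
under $@^0_j$ and $\Box_j$. The axioms $@^0_j[\neg\Y p]$ and
$@^0_j[(p\since p')\leqv p']$ give the correct values in $A_j^0$. In the
structure built in Lemma~\ref{lem:aut}, past formulas then agree with the
atoms, by induction along each life-cycle.

\emph{The current state.} Let
$H_j=\{\varphi\in\cl_j\mid\gf{j}{\varphi}\in\Gamma\}$, with the original
$@_j$. Add the label $\widehat{H_j}$, with name $h_j$. Add to $\beta$ the
conjunct $\gf{j}{h_j}$, and also $\neg@^0_j[h_j]$ if $A_j^0\neq H_j$. Both
$@_j$ and $@^0_j$ commute with the connectives, so we still have
$\sigma\beta\in\Gamma$. As in Lemma~\ref{lem:desc}, $\beta$ holds at a global
state $\xi$ of a structure $\nu$. Give a node \emph{phase} $0$ if its event is
in $\xi$, and phase $1$ otherwise.

Each component of a configuration now carries a phase as well as an atom. In
a step from $q$, all participants must have the same phase, which we call the
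phase of the step. A phase can change only from $0$ to $1$, and only for a
participant $j$ whose atom in $q$ is $H_j$. The labels $\mathit{Reach}$
receive the initial and final phases as further parameters, which multiplies
their number by at most $4^n$. The map $\at_z$ also returns the phase of a
node in $\nu$. We give $q^0$ the phases of $\fr_{\Id}(\Ev)$, and we define
good guesses with all phases equal to $1$.

Lemma~\ref{lem:transfer} holds with the same proof, using the label for the
phases of $u$ and $u'$. In Lemma~\ref{lem:block} we must check the first
step. All nodes of $e$ have the same phase, and phases do not decrease along
an agent. If the phase of $j$ rises after $e$, then $(j,e)$ is the state
$\xi\cap\Ev_j$. So $h_j$ holds there, and its atom under $\at_z$ is $H_j$ by
\eqref{eq:twin}. In Lemma~\ref{lem:accept}, each $q_{\gamma^r}$ carries the
phases of $\fr_C(\up g_r)$. These are all $1$ for large $r$, so the argument
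for a good guess applies. We obtain an accepting run from $q^0$ with finitely
many steps of phase $0$.

In the structure built from this run, the steps of phase $0$ form an initial
segment of each life-cycle. So they form a global state $\xi'$. If
$\xi'\cap\Ev_j$ is nonempty, its atom is $H_j$, by the rule for changing
phase. If it is empty, then $j$ has phase $1$ in $q^0$, so
$\xi\cap\Ev_j=\emptyset$ in $\nu$. Then $@^0_j[h_j]$ holds in $\nu$, and
$\beta$ forces $A_j^0=H_j$. In both cases a subformula $\gf{j}{\varphi}$ of
$\alpha$ holds at $\xi'$ exactly when it belongs to $\Gamma$. Hence $\alpha$
holds at $\xi'$. The bound on $N$ and the computability of the axioms follow
as in Theorem~\ref{thm:pos}.
\end{proof}

\section{Concluding remarks}\label{sec:conc}

For two or more agents with infinite life-cycles, anchored DTL with next and
always has no finite schematic calculus, while its extension with until has
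one. The two proofs locate the difference. Without until, an agent in a long
private computation cannot refer to its next synchronization, and an
invariant that relates two agents cannot be carried by a bounded number of
variables. With until, the events that bound a block have short addresses,
and a bounded number of formulas is enough to compare the automaton states
found there.

Our axioms are too large for practical use. It would be useful to find a
short list, even for three agents, and to know whether the number of
variables must grow with the number of agents. Theorem~\ref{thm:neg} concerns
anchored validity, and we have not settled the floating version of the logic
without until. We have also not treated finite life-cycles.

\end{document}
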